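# Retrofit Control with Approximate Environment Modeling: A Short Proof and a Corrected Converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Ishizaki, Kawaguchi, Sasahara, and Imura on retrofit control with an approximate environment model. The setting is a linear time-invariant subsystem whose interconnection signals are measured, together with a model that forms an internally stable loop with it. The theorem makes three assertions. A stabilizing controller for this loop, preceded by a fixed rectifier, is an output-rectifying retrofit controller. Conversely, all such retrofit controllers arise in this way. Finally, the closed-loop map is a cascade through the modeling error. Our proof rests on one identity, obtained by subtracting the response of the subsystem in the model environment from its actual response, and it does not need the subsystem to be stable. The converse is proved for stable models. The original argument uses this restriction implicitly, and it is unavoidable: for a stable subsystem, the converse is false for every unstable model in this setting. For such models we determine exactly which controllers are obtained.

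**Keywords:** Retrofit control, Approximate modeling, Output rectifier, Controller parameterization, Superposition.

## 1 Introduction

A large network is rarely designed by one party. Each operator knows one subsystem well and knows the rest, called its *environment*, only roughly. A design method is modular if it lets an operator improve that subsystem without coordinating with the others.

Retrofit control [1] is such a method. A retrofit controller keeps the network stable in every environment for which the network was stable beforehand. When the interconnection signals are measured, a useful class, the *output-rectifying* retrofit controllers, can be designed by ordinary synthesis for the isolated subsystem [1, 2].

Ishizaki, Kawaguchi, Sasahara, and Imura [3] showed how an approximate model of the environment can enter this design. Their main theorem [3, Theorem 3.1] parameterizes the output-rectifying retrofit controllers by controllers designed with the model. It also expresses the closed-loop map in terms of the modeling error. The proof matches two Youla parameterizations through a kernel factorization and a change of basis over the stable transfer matrices. It then imports a closed-loop formula from [4] and converts it to the desired one through two rational matrix identities, which are checked by expanding inverses.

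We replace these computations by a comparison of two responses. The subsystem is driven by the same control input and disturbance, once as it is and once in the model environment. Subtracting the responses gives a single identity. Multiplying this identity by the controller yields the parameterization, and multiplying it by the equation of the environment yields the closed-loop formula. No earlier result on retrofit control is assumed, and the stability of the subsystem, a hypothesis of the original theorem, is not used.

The argument also shows that one direction of the theorem needs a correction. The hypothesis of [3] is that the model forms an internally stable loop with the subsystem, which allows the model itself to be unstable. We prove sufficiency and the closed-loop formula for all such models, and necessity for the stable ones. For a stable subsystem, we prove that necessity fails for each of the unstable ones. The original statement is therefore obtained in every case in which it is true, and an exact criterion replaces it in the others. The stability guarantee of [3] is unaffected.

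The closest earlier arguments are the following. The parameterization without an environment model is proved in [2]. In [5], the output-rectifying constraint is placed on the controller rather than on its Youla parameter, and it is observed that the Youla parameter is then unchanged by an environment. We use both ideas, but not the coprime factorizations through which [5] treats unstable subsystems. Splitting a response into a model part and a remainder is the idea of the hierarchical state-space expansion of [1]. It is used in [3, Theorem 3.3] to obtain sufficiency and the cascade for one particular realization. What we add is an explicit right inverse of the rectifier. With it, the splitting applies to an arbitrary output-rectifying controller and gives necessity as well.

Section 2 recalls the setting and the theorem, and gives an example in which the converse fails. Section 3 contains the proof, followed by the state-space form of the result. Section 4 returns to the example, and Section 5 concludes.

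**Notation.** Systems and controllers are proper real rational transfer matrices, and $\mathcal{RH}_\infty$ is the set of stable ones. We write $\operatorname{col}(\cdot)$ for vertical stacking. To define internal stability, add an external signal to each block input of an interconnection. The interconnection is *internally stable* if its equations are uniquely solvable and all maps from the external signals to the block inputs and outputs lie in $\mathcal{RH}_\infty$. A controller *stabilizes* a plant if their feedback loop is internally stable.

## 2 Review of Existing Retrofit Control

### 2.1 General Formulation

A subsystem $G$ and its environment $\overline G$ are described by

$$
\begin{bmatrix} w\\ z\\ y\end{bmatrix}
=\begin{bmatrix} G_{wv}&G_{wd}&G_{wu}\\ G_{zv}&G_{zd}&G_{zu}\\ G_{yv}&G_{yd}&G_{yu}\end{bmatrix}
\begin{bmatrix} v\\ d\\ u\end{bmatrix},
\qquad v=\overline G w. \tag{1}
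$$

Here $v$ and $w$ are the interconnection signals, $d$ is the disturbance, $u$ is the control input, $z$ is the evaluation output, and $y$ is the measurement output. The interconnection (1) is the *preexisting system*. We call $\overline G$ *admissible* if the preexisting system is internally stable.

**Assumption 2.1.** The controller has access to $w$ and $v$ as well as $y$.

Put $\eta:=\operatorname{col}(y,w)$ and $m:=\operatorname{col}(y,w,v)$. A controller is then $u=Km$ with $K=[K_y\ \ K_w\ \ K_v]$. We use the same subscripts for stacked blocks of $G$. In particular,

$$
G_{mv}=\operatorname{col}(G_{yv},G_{wv},I),\qquad G_{mu}=\operatorname{col}(G_{yu},G_{wu},0).
$$

**Definition 2.1.** A controller $K$ is a *retrofit controller* if its interconnection with (1) is internally stable for every admissible $\overline G$. It is *output-rectifying* if $I-KG_{mu}$ is invertible and

$$
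KG_{mv}=0,\qquad Q=[Q_y\ \ Q_w\ \ Q_v]:=(I-KG_{mu})^{-1}K\in\mathcal{RH}_\infty. \tag{2}
$$

This is the form used in [5]. In [3], where $G$ is stable, the definition reads $K=(I+QG_{mu})^{-1}Q$ with $Q\in\mathcal{RH}_\infty$ and $QG_{mv}=0$. The two agree, because the formulas relating $K$ and $Q$ are inverse to each other, and $K$ and $Q$ differ by an invertible left factor.

We need one textbook fact [6]: a controller $K$ stabilizes a stable plant $P$ if and only if $Q_P:=(I-KP)^{-1}K$ exists and is stable. Indeed, with external signals $r$ and $e$, the loop equation $u=K(Pu+r)+e$ is uniquely solvable exactly when $I-KP$ is invertible, and its solution is

$$
u=Q_Pr+(I+Q_PP)e. \tag{3}
$$

The next result is known [5, Theorem 2]. We prove it to keep the paper self-contained.

**Proposition 2.1.** Every output-rectifying controller is a retrofit controller.

**Proof.** Fix an admissible environment. The preexisting system supplies the controller with $Pu+r$, where $P:u\mapsto m$ is stable and $r$ depends stably on the external signals. Since $P=G_{mu}+G_{mv}P_v$, where $P_v$ is the map $u\mapsto v$, we have $KP=KG_{mu}$ and hence $Q_P=Q$. By (3), $u$ depends stably on the external signals. So does every other signal, by the internal stability of the preexisting system. $\square$

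### 2.2 Review of Retrofit Control with an Environment Model

Let $\overline G_{\rm apx}$ be a model of the environment, and let $\Delta:=\overline G-\overline G_{\rm apx}$ be its error.

**Assumption 2.2.** The model $\overline G_{\rm apx}$ is admissible.

Closing $G$ with the model gives the stable system $G^+$ with blocks

$$
G^+_{ab}=G_{ab}+G_{av}\overline G_{\rm apx}(I-G_{wv}\overline G_{\rm apx})^{-1}G_{wb}.
$$

A *module controller* $\hat K$ is a controller for $G^+_{\eta u}$. Whenever the inverse exists, we write

$$
\hat Q:=(I-\hat KG^+_{\eta u})^{-1}\hat K,\qquad
\hat T^+_{ad}:=G^+_{ad}+G^+_{au}\hat QG^+_{\eta d}\quad(a=z,w). \tag{4}
$$

Thus $\hat T^+_{zd}$ and $\hat T^+_{wd}$ are the closed-loop maps predicted by the model. The module controller is implemented behind the rectifier $XR$, where

$$
R:=\begin{bmatrix} I&0&-G_{yv}\\ 0&I&-G_{wv}\end{bmatrix},\qquad
X:=\begin{bmatrix} I&G_{yv}\overline G_{\rm apx}(I-G_{wv}\overline G_{\rm apx})^{-1}\\ 0&(I-G_{wv}\overline G_{\rm apx})^{-1}\end{bmatrix}. \tag{5}
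$$

Under Assumptions 2.1 and 2.2, and for stable $G$, Theorem 3.1 of [3] asserts that $K$ is an output-rectifying retrofit controller if and only if $K=\hat KXR$ for some $\hat K$ stabilizing $G^+_{\eta u}$. It further asserts that the actual closed-loop map $T_{zd}:d\mapsto z$ is

$$
T_{zd}=\hat T^+_{zd}+G_{zv}(I-\overline GG_{wv})^{-1}\Delta\,\hat T^+_{wd}. \tag{6}
$$

The derivation in [3] takes $X$ to be invertible in $\mathcal{RH}_\infty$. This does not follow from the stated assumptions, and without it the "only if" part can fail.

### 2.3 Motivating Example

Let all nine blocks of $G$ equal $g=1/(s+2)$, and take

$$
\overline G_{\rm apx}=-\frac{3}{s-1},\qquad K=[\,0\ \ {-1}\ \ g\,].
$$

The loop of $G$ and the model has characteristic polynomial $s^2+s+1$, so the model is admissible. The controller is output-rectifying, since $KG_{mv}=0$ and

$$
Q=\frac{K}{1+g}=\Bigl[\,0\quad -\frac{s+2}{s+3}\quad \frac1{s+3}\,\Bigr].
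$$

However, the first two columns of $K=\hat KXR$ force $\hat K=[\,0\ \ {-1}\,]X^{-1}$, and we find

$$
\hat K=\Bigl[\,0\quad -\frac{s^2+s+1}{(s+2)(s-1)}\,\Bigr],\qquad
G^+_{\eta u}=\frac{s-1}{s^2+s+1}\begin{bmatrix}1\\1\end{bmatrix}.
$$

The unstable pole of $\hat K$ cancels a zero of the plant, and $\hat Q=\hat K/(1+g)$ has a pole at $s=1$. Hence no stabilizing module controller produces $K$.

## 3 Theoretical Developments

### 3.1 Frequency-Domain Analysis: Characterization by Comparing Two Responses

In the model environment, the measurement is $m=J\eta$, where

$$
J:=\begin{bmatrix} I&0\\ 0&I\\ 0&\overline G_{\rm apx}\end{bmatrix},
\qquad\text{and}\qquad
RJ=\begin{bmatrix} I&-G_{yv}\overline G_{\rm apx}\\ 0&I-G_{wv}\overline G_{\rm apx}\end{bmatrix}=X^{-1}. \tag{7}
$$

Thus $J$ is a right inverse of the rectifier $XR$. Moreover, the rectified signal $\hat\eta=\operatorname{col}(\hat y,\hat w)=XRm$ is the solution of $RJ\hat\eta=Rm$, that is, of

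$$
\hat\eta=G_{\eta v}(\overline G_{\rm apx}\hat w-v)+\eta. \tag{8}
$$

This is the loop of $G$ and the model, with $-v$ and $\eta$ added as external signals. Assumption 2.2 therefore gives $XR\in\mathcal{RH}_\infty$.

**Theorem 3.1.** Let Assumptions 2.1 and 2.2 hold. The subsystem $G$ may be unstable.

1. If $\hat K$ stabilizes $G^+_{\eta u}$, then $K=\hat KXR$ is an output-rectifying retrofit controller.
2. Conversely, every output-rectifying retrofit controller $K$ equals $\hat KXR$ for exactly one $\hat K$, namely
$$
\hat K=KJ=[\,K_y\quad K_w+K_v\overline G_{\rm apx}\,].
$$
This $\hat K$ stabilizes $G^+_{\eta u}$ if and only if $Q_v\overline G_{\rm apx}$ is stable. In particular, it does so whenever $\overline G_{\rm apx}$ is stable.
3. For every pair $(K,\hat K)$ in part 2 and every admissible $\overline G$, the closed-loop map is given by (6).

**Proof.** The condition $KG_{mv}=0$ reads $K_v=-K_yG_{yv}-K_wG_{wv}$, that is, $K=[K_y\ \ K_w]R$. By (7), this holds if and only if $K=\hat KXR$ for some $\hat K$, and then $\hat K=KJ$. Fix such a pair.

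Drive $G$ by arbitrary inputs $(v,d,u)$. Drive a second copy of $G$, closed with the model, by the same $(d,u)$, and mark its signals with hats. The inputs of the two copies differ only by $v-\hat v$, and the measurement of the second copy is $J\hat\eta$. Hence

$$
m=J\hat\eta+G_{mv}(v-\hat v), \tag{9}
$$

and likewise $z=\hat z+G_{zv}(v-\hat v)$.

*Multiplication by the controller.* Applying $K$ to (9) gives

$$
Km=\hat K\hat\eta. \tag{10}
$$

For $v=0$ and $d=0$, this says $KG_{mu}=\hat KG^+_{\eta u}$. So the same matrix is inverted in (2) and (4). Consequently $Q$ exists if and only if $\hat Q$ does, and

$$
Q=\hat QXR,\qquad \hat Q=QJ=[\,Q_y\quad Q_w+Q_v\overline G_{\rm apx}\,]. \tag{11}
$$

Since $G^+$ is stable, $\hat K$ stabilizes $G^+_{\eta u}$ exactly when $\hat Q$ exists and is stable. The first equality in (11), together with the stability of $XR$ and Proposition 2.1, proves part 1. The second equality proves part 2.

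*Multiplication by the environment.* Now close the loops, so that $u=Km$ and $v=\overline Gw$. By (10), $u=\hat K\hat\eta$. The hatted signals are thus those of $G^+$ under the controller $\hat K$, which gives $\hat z=\hat T^+_{zd}d$ and $\hat w=\hat T^+_{wd}d$. Applying $[\,0\ \ \overline G\ \ {-I}\,]$ to (9) gives

$$
0=\Delta\hat w-(I-\overline GG_{wv})(v-\hat v).
$$

The matrix $I-\overline GG_{wv}$ is invertible because $\overline G$ is admissible. Solving for $v-\hat v$ and substituting in $z=\hat z+G_{zv}(v-\hat v)$ yields (6). $\square$

The formula $\hat K=KJ$ has a direct meaning: the module controller is the implemented controller with the measured $v$ replaced by its prediction $\overline G_{\rm apx}w$. The performance bounds of [3, Theorem 3.2] follow at once.

**Corollary 3.1.** Under Assumptions 2.1 and 2.2, let $\hat K$ stabilize $G^+_{\eta u}$, let $K=\hat KXR$, and let $\overline G$ be admissible. Denote the $\mathcal H_\infty$-norms of the two terms on the right of (6) by $\hat\gamma^+$ and $\check\gamma^+$. Then

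$$
|\hat\gamma^+-\check\gamma^+|\le\|T_{zd}\|_\infty\le\hat\gamma^++\check\gamma^+.
$$

**Proof.** Both $T_{zd}$ and $\hat T^+_{zd}$ are stable, hence so is their difference. Apply the triangle inequality to (6). $\square$

The next result is not needed for Theorem 3.1. It shows that part 2 covers every case in which the original converse is true. It also shows that stability of the model is exactly the property of $X$ taken for granted in [3].

**Proposition 3.1.** Let Assumptions 2.1 and 2.2 hold, and let $G$ be stable with at least one control input. The following are equivalent.

- (a) The model $\overline G_{\rm apx}$ is stable.
- (b) Every output-rectifying retrofit controller equals $\hat KXR$ for some $\hat K$ stabilizing $G^+_{\eta u}$.
- (c) The matrix $X^{-1}$ is stable.

**Proof.** Theorem 3.1 shows that (a) implies (b).

Assume (b), and let $F$ be any constant matrix of the size of $\hat K$. For small $\varepsilon>0$, the stable matrix $Q=\varepsilon FR$ makes $I+QG_{mu}$ invertible at $s=\infty$. Then $K=(I+QG_{mu})^{-1}Q$ is proper and satisfies (2) with this $Q$. By (b), (11), and (7), the matrix $\hat Q=\varepsilon FX^{-1}$ is stable. As $F$ is arbitrary, (c) follows.

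Assume (c). The model is the product of $\overline G_{\rm apx}(I-G_{wv}\overline G_{\rm apx})^{-1}$ and $I-G_{wv}\overline G_{\rm apx}$. The first factor is stable by admissibility, and the second is a block of $X^{-1}$. This gives (a). $\square$

> **NOTE** Identity (9) splits a measurement into a part that the model can produce and a part caused by the interconnection input alone. The matrix $JXR$ is the projection onto the first part along the second. It is a parallel projection of the kind associated with feedback loops in [7]. An output-rectifying controller vanishes on the second part, so it is determined by its restriction $KJ$ to the first.

### 3.2 Time-Domain Analysis: Realization for an Arbitrary Model

For completeness, we also recover [3, Theorem 3.3], in which the model need not be admissible. The change of coordinates below is that of [1, 3]. The simplification here is that (8) identifies the transfer matrix of the controller without a block-diagram computation.

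Let the subsystem be

$$
\dot x=Ax+Bu+Lv+Wd,\qquad w=\Gamma x,\quad z=Sx,\quad y=Cx. \tag{12}
$$

Fix finite-dimensional realizations, static or dynamic, of $\overline G$, $\overline G_{\rm apx}$, and $\hat K$. In this subsection, an interconnection is called stable if its state matrix is Hurwitz. The *design loop* is (12) closed with $\overline G_{\rm apx}$ and $\hat K$.

**Theorem 3.2.** Let Assumption 2.1 hold. For any $\overline G_{\rm apx}$ and $\hat K$, the controller

$$
\dot{\hat x}=A\hat x+L(v-\hat v),\qquad
\hat\eta=\begin{bmatrix}\hat y\\ \hat w\end{bmatrix}=\begin{bmatrix}y-C\hat x\\ w-\Gamma\hat x\end{bmatrix},\qquad
\hat v=\overline G_{\rm apx}\hat w,\qquad u=\hat K\hat\eta \tag{13}
$$

has transfer matrix $\hat KXR$. The entire control system is stable if and only if both the design loop and the preexisting system are stable.

**Proof.** The matrix $X$ exists because $G_{wv}$ is strictly proper. Eliminating $\hat x$ from (13) gives (8), so $u=\hat KXRm$.

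Put $\xi=x-\hat x$. Subtracting the state equations gives

$$
\dot\xi=A\xi+Bu+L\hat v+Wd,\qquad \hat y=C\xi,\qquad \hat w=\Gamma\xi.
$$

Hence $\xi$ and the states of $\overline G_{\rm apx}$ and $\hat K$ obey the equations of the design loop. The remaining states, $\hat x$ and that of $\overline G$, obey

$$
\dot{\hat x}=A\hat x+Lv-L\hat v,\qquad v=\overline G(\Gamma\hat x+\hat w).
$$

This is the preexisting system driven by the outputs $\hat v$ and $\hat w$ of the design loop. The state matrix is therefore block triangular, and its diagonal blocks are the state matrices of these two systems. $\square$

For static $\overline G_{\rm apx}$ and $\hat K=[\hat K_y\ \ \hat K_w]$, the state matrix of the design loop is $A+L\overline G_{\rm apx}\Gamma+B(\hat K_yC+\hat K_w\Gamma)$. Its stability is the hypothesis of [3, Theorem 3.3].

## 4 The Example Revisited

Keep $G$ and $K$ from Section 2.3, and allow any admissible model and environment. The control law $u=-w+gv$ reduces to $u=-g(d+u)$. Thus $u=-d/(s+3)$ in every environment, and

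$$
T_{zd}=\frac{1}{(s+3)(1-g\overline G)},\qquad
\hat T^+_{zd}=\hat T^+_{wd}=\frac{1}{(s+3)(1-g\overline G_{\rm apx})}.
$$

Their difference is $g(1-g\overline G)^{-1}\Delta\hat T^+_{wd}$, in agreement with (6).

By Theorem 3.1, the module controller $[\,0\ \ {-1}+g\overline G_{\rm apx}\,]$ is stabilizing exactly when $Q_v\overline G_{\rm apx}=\overline G_{\rm apx}/(s+3)$ is stable. For the model of Section 2.3, this test detects the pole at $s=1$. The controller $K$ is still a valid retrofit controller, but a search over stabilizing controllers for that model will not find it.

## 5 Concluding Remarks

The parameterization and the cascade formula of [3] both follow from the identity (9), with no stability assumption on the subsystem. For an admissible model, the conclusions are as follows.

- Every stabilizing module controller gives an output-rectifying retrofit controller, and the cascade formula holds.
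- The controllers so obtained are exactly those output-rectifying ones for which $Q_v\overline G_{\rm apx}$ is stable. If the model is stable, they are all of them.

These results also bear on the question, raised in [3], of necessity without the stability of $G$ and $G^+$. Stability of $G$ can be dropped when the model is stable and admissible. Stability of $G^+$ cannot simply be dropped under Definition 2.1: the controller $K=0$ is output-rectifying and forces $\hat K=0$, which does not stabilize an unstable $G^+_{\eta u}$.
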